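# APPROXIMATELY SHRINKING OPERATORS WITHOUT BOUNDED REGULARITY: AN INTEGRAL CRITERION FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutter $U$ on a Hilbert space is approximately shrinking if on each bounded set it satisfies $\|Ux-x\|\ge\varphi(d(x,\operatorname{Fix}U))$ for some nondecreasing $\varphi$ with $0<\varphi(t)\le t$ for $t>0$. Convergence theorems for such operators usually also require bounded regularity of the family of fixed point sets. We determine for which $\varphi$ this requirement can be dropped. For the intermittent string-averaging scheme of Cegielski and Zalas, applied to finitely many cutters with a common fixed point, the condition $\int_0^1\varphi(t)t^{-2}dt=\infty$ is necessary and sufficient for each of the following properties: (a) the iterates converge in norm whenever the relative algebraic interiors of the fixed point sets have a common point; (b) for arbitrary fixed point sets, the largest distance from the last iterate to these sets tends to zero at a rate independent of the sets and of the dimension. If the integral is finite, both properties already fail for one orthogonal projection and one cutter whose fixed point set is a subspace. If, in addition, $\varphi(t)/t$ is nondecreasing, the cutter violating (a) can be chosen firmly nonexpansive. For $\varphi(t)\le t/400$ we determine the worst-case rate in (b) up to constant factors in front and in the exponent. We apply the results to the generalized hybrid steepest descent method.

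**Key Words and Phrases:** approximately shrinking operator, bounded regularity, cutter, string-averaging, norm convergence, hybrid steepest descent method.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 41A25, 65K15.

## 1. Introduction

Let $U_i$, $i\in I:=\{1,\dots,m\}$, be cutters on a real Hilbert space $\mathcal H$. Put $C_i:=\operatorname{Fix}U_i$ and suppose that $C:=\bigcap_{i\in I}C_i\neq\emptyset$. Cegielski and Zalas [11] studied the generalized hybrid steepest descent (GHSD) method

$$x^{k+1}=T_kx^k-\lambda_kFT_kx^k, \tag{1.1}$$

which extends a method of Yamada [28]. Here $F$ is Lipschitz continuous and strongly monotone, and $T_k$ is a convex combination of compositions of relaxations of the $U_i$. For $\lambda_k=0$ this is a string-averaging method [12] for finding a point of $C$.

The analysis in [11] rests on two assumptions. First, each $U_i$ is *approximately shrinking* (AS): along bounded sequences, $\|U_ix-x\|\to0$ implies $d(x,C_i)\to0$. Second, the family $\{C_i\}$ is *boundedly regular* (BR): along bounded sequences, $r(x)\to0$ implies $d(x,C)\to0$, where

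$$r(x):=\max_{i\in I}d(x,C_i)$$

is the *residual*. These two assumptions have become the usual hypotheses for norm convergence [2, 4, 10, 20], and their quantitative forms yield rates [7, 19, 21].

The first assumption can be checked for each operator separately. The second is a well-posedness condition on the whole problem. For subspaces it means that $\sum_iC_i^\perp$ is closed [3, Theorem 5.19]. When $\sum_k\lambda_k=\infty$, both assumptions can be replaced by demi-closedness conditions [9]. That argument relies on the strongly monotone term. It gives no rate, and it does not cover zero or summable $\lambda_k$.

The results without BR that are closest to ours use additional structure of the operators. Cyclic and almost cyclic products of orthogonal projections converge in norm [16, 25], and so do the iterates of odd averaged operators [1]. Borodin and Kopecká [6] treated metric projections onto quasi-symmetric sets. Reich and Zalas [23] showed that cyclic projections have residual $o(k^{-1/2})$ for subspaces and $o(k^{-1/4})$ for convex sets. A general cutter, such as a subgradient projection, need be neither odd nor continuous. Moreover, some geometric assumption is indispensable for norm convergence, even for two metric projections [17].

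In this paper we show that the possibility of dropping BR is decided by one integral. Suppose that $\|U_ix-x\|\ge\varphi(d(x,C_i))$, where $\varphi$ is nondecreasing and $0<\varphi(t)\le t$ for $t>0$. Put

$$J(\tau):=\int_\tau^1\frac{\varphi(t)}{t^2}\,dt$$

and consider the condition

$$J(0)=\infty. \tag{D}$$

For the intermittent string-averaging scheme of Subsection 2.3 we prove the following.

- If (D) holds and the relative algebraic interiors of the $C_i$ have a common point, then the iterates converge in norm, even under summable errors (Theorem 5.1).
- For arbitrary $C_i$ and in the absence of errors, the residual of the $k$-th iterate is $O(e^{-cJ(k^{-1/2})})$. The constants depend only on the parameters of the scheme and on a bound for $d(x^0,C)$ (Theorem 5.2). For $\varphi(t)\le t/400$ only the constants can be improved (Theorem 6.2).
- If (D) fails, then both norm convergence and a uniform rate fail for one orthogonal projection and one cutter whose fixed point set is a subspace (Theorem 6.2). If also $\varphi(t)/t$ is nondecreasing, norm convergence fails even with a firmly nonexpansive cutter (Theorem 6.3).

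For example, $\varphi(t)=t/\log(e/t)$ suffices, whereas $t/\log^p(e/t)$ and $t^p$ do not for any $p>1$.

Several ideas come from greedy approximation. The proof of Theorem 5.1 adapts the argument of Jones [18], which was transferred to projections in [6]. Condition (D) is a state-dependent analogue of the condition $\sum_kt_k/k=\infty$ on the weakness parameters of a greedy algorithm [22, 27]. The two-sequence estimate behind Theorem 5.2 resembles those in [5, 13]. We run it backward from the last iterate, using earlier iterates as comparison points as in [26]. Counterexamples that move an orbit through a succession of orthogonal directions go back to [14, 17, 22], and extending a nonexpansive map from a prescribed orbit is the idea of [14]. Our examples must in addition have subspaces as fixed point sets and satisfy the prescribed shrinking inequality off the orbit as well.

Sections 2 and 3 contain preliminaries, definitions and basic examples. In Section 4 we derive the inequalities satisfied by the scheme. Sufficiency of (D) is proved in Section 5 and necessity in Section 6, which ends with the full criterion (Theorem 6.4). Section 7 gives examples, and the Appendix contains an elementary inequality.

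## 2. Preliminaries

**2.1. Cutters and firmly nonexpansive operators.** We denote by $B(z,R)$ the closed ball and by $P_K$ the metric projection onto a closed convex set $K$. An operator $U$ with a fixed point is a *cutter* if $\langle z-Ux,x-Ux\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$. Its fixed point set is closed and convex. For $\alpha\in(0,2)$ the relaxation $U_\alpha:=\mathrm{Id}+\alpha(U-\mathrm{Id})$ satisfies

$$\|U_\alpha x-z\|^2\le\|x-z\|^2-\frac{2-\alpha}{\alpha}\|U_\alpha x-x\|^2,\qquad z\in\operatorname{Fix}U. \tag{2.1}$$

A map $G$ is *firmly nonexpansive* (FNE) if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$ for all $x,y$ in its domain. This is equivalent to $\mathrm{Id}-G$ being FNE, and to $2G-\mathrm{Id}$ being nonexpansive. Convex combinations of FNE operators are FNE, and an FNE operator with a fixed point is a cutter. See [8, Chapter 2] for these facts.

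We use two further classical results. By the Kirszbraun–Valentine theorem [15, Chapter 12], applied to $2G-\mathrm{Id}$, an FNE map from a subset of $\mathcal H$ into $\mathcal H$ has an FNE extension to $\mathcal H$. If $A$ is monotone and continuous on a nonempty closed convex set $K$ with normal cone $N_K$, then $A+N_K$ is maximal monotone [24, Theorem 3]. Hence its resolvent is FNE and defined everywhere.

**2.2. Relative algebraic interior.** For a convex set $K$ we write $z\in\operatorname{icr}K$ if $z\in K$ and for every $x\in K$ there is $\kappa>0$ with $z-\kappa(x-z)\in K$. In finite dimensions this is the relative interior. It contains interior points, centers of symmetry and, if $K$ is affine, all points of $K$. In particular, $\bigcap_i\operatorname{icr}C_i\ne\emptyset$ does not imply BR.

**Lemma 2.1.** *Let $K$ be closed and convex, $0\in\operatorname{icr}K$ and $R>0$. For all sufficiently small $\kappa>0$ we have $d(-\kappa x,K)\le\kappa\,d(x,K)$ for every $x\in B(0,R)$.*

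*Proof.* The complete metric space $K_R:=K\cap B(0,R)$ is the union of the closed sets $F_n:=\{x\in K_R:-x/n\in K\}$, $n\ge1$. By Baire's theorem, some $F_n$ contains a relative neighborhood of a point $x_0\in K_R$. Hence there is $t\in(0,1)$ such that $x_t:=(1-t)x_0+tx\in F_n$ for all $x\in K_R$. By convexity,

$$-\frac{t\,x}{n+1-t}=\frac{n(-x_t/n)+(1-t)x_0}{n+1-t}\in K .$$

Thus $-\kappa K_R\subseteq K$ for $0<\kappa\le t/(n+1-t)$. It remains to note that $P_Kx\in K_R$ for $x\in B(0,R)$. □

**2.3. The string-averaging scheme.** The following scheme includes [11, Procedure 7.1] with intermittent control.

**Procedure 2.2.** Fix $\varepsilon,\omega\in(0,1]$ and integers $q,s\ge1$. For $k\ge0$ let $T_k:=\sum_p\omega_k^pV_k^p$, where $\omega_k^p\ge\omega$ and $\sum_p\omega_k^p=1$. Each *string* $V_k^p$ is a composition of at most $q$ operators $U_{i,\alpha}$ with $i\in I$ and $\alpha\in[\varepsilon,2-\varepsilon]$. Every $i\in I$ must occur in some string during any $s$ consecutive iterations. Given $x^0$ and error vectors $e^k$, put

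$$x^{k+1}:=T_kx^k+e^k. \tag{2.2}$$

Method (1.1) is the case $e^k=-\lambda_kFT_kx^k$.

## 3. Moduli of approximately shrinking operators and basic examples

**Definition 3.1.** A *modulus* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $0<\varphi(t)\le t$ for $t>0$. A cutter $U$ is *$\varphi$-shrinking on* $D\subseteq\mathcal H$ if

$$\|Ux-x\|\ge\varphi(d(x,\operatorname{Fix}U))\quad\text{for all }x\in D.$$

It is *of type $\varphi$* if for every bounded $D$ there is $t_D>0$ such that $U$ is $\varphi(\min\{\cdot,t_D\})$-shrinking on $D$.

A cutter of type $\varphi$ is AS. Conversely, an AS cutter is $\varphi$-shrinking on a bounded set $D$ for the modulus

$$\varphi(t):=\min\bigl\{t,\ \inf\{\|Ux-x\|:x\in D,\ d(x,\operatorname{Fix}U)\ge t\}\bigr\}.$$

Condition (D) is unaffected if $\varphi$ is replaced by $\varphi(\min\{\cdot,t_D\})$ or by $a\varphi(b\,\cdot)$ with $a,b\in(0,1]$.

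**Example 3.2.** A metric projection is $\varphi$-shrinking on $\mathcal H$ for every modulus $\varphi$. The linearly shrinking cutters of [11] correspond to $\varphi(t)=\delta t$.

**Example 3.3.** Let $f$ be continuous and convex, and let $S:=\{f\le0\}\ne\emptyset$. Suppose that on $D$ the subgradients of $f$ have norm at most $M$, where $M\ge1$, and that $f(x)_+\ge\varphi(d(x,S))$. The subgradient projection moves $x\notin S$ by $f(x)/\|g_f(x)\|$, where $g_f(x)$ is the chosen subgradient. Hence it is $\varphi/M$-shrinking on $D$.

**Example 3.4.** Let $f$ be proper, convex and lower semi-continuous, with $S:=\operatorname{argmin}f\ne\emptyset$. Suppose that $f(x)-\min f\ge d(x,S)\varphi(d(x,S))$ for all $x$. For $p:=\operatorname{prox}_fx$ we have $x-p\in\partial f(p)$, and so $\|x-p\|\ge\varphi(d(p,S))$. One of the numbers $\|x-p\|$ and $d(p,S)$ is at least $d(x,S)/2$. Therefore $\operatorname{prox}_f$ is $\varphi(\cdot/2)$-shrinking on $\mathcal H$.

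## 4. Properties of the string-averaging scheme

The first lemma extends (2.1) to comparison points which are not fixed points.

**Lemma 4.1.** *Let $V:=U_{i,\alpha}$ with $\alpha\in[\varepsilon,2-\varepsilon]$. For all $x,y\in\mathcal H$,*

$$\|Vx-y\|^2\le\|x-y\|^2-\frac\varepsilon2\|Vx-x\|^2+2\|Vx-x\|\,r(y).$$

*Proof.* For $z:=P_{C_i}y$ we have

$$\|Vx-y\|^2-\|x-y\|^2=\|Vx-z\|^2-\|x-z\|^2+2\langle Vx-x,z-y\rangle .$$

Apply (2.1) and $\|z-y\|\le r(y)$. □

Let $a_k^p$ be the sum of the lengths of the individual steps made when the string $V_k^p$ is applied to $x^k$. Put $a_k:=\sum_p\omega_k^pa_k^p$. Starting at an index $k_0$, we group the iterations into blocks $K_n:=\{k_0+ns,\dots,k_0+(n+1)s-1\}$ and define

$$w^n:=x^{k_0+ns},\qquad \beta_n:=\sum_{k\in K_n}\|e^k\|,\qquad b_n:=\beta_n+\sum_{k\in K_n}a_k .$$

Since $\|x^{k+1}-x^k\|\le a_k+\|e^k\|$,

$$\|x^k-w^n\|\le b_n\quad\text{and}\quad\|x^k-w^{n+1}\|\le b_n\qquad(k\in K_n). \tag{4.1}$$

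Finally, put

$$\mu:=\frac{\varepsilon}{4sq},\qquad \psi(t):=\frac{\varepsilon\omega}{2}\,\varphi(t/2).$$

The function $\psi$ is a modulus, and it satisfies (D) if and only if $\varphi$ does.

**Proposition 4.2.** *Let $z\in C$ and let all $U_i$ be $\varphi$-shrinking on $B:=B(z,R)$. Suppose that $x^k\in B$ for $k\in K_n$ and that $w^{n+1}\in B$. Then*

$$\|w^{n+1}-y\|^2\le\|w^n-y\|^2-\mu b_n^2+2b_nr(y)+5R\beta_n\quad\text{for all }y\in B, \tag{4.2}$$

$$b_n\ge\psi(r(w^n))\quad\text{and}\quad b_n\ge\psi(r(w^{n+1})). \tag{4.3}$$

*Proof.* Let $k\in K_n$. By (2.1), all intermediate points of the strings lie in $B$, and so does $T_kx^k$. Summing Lemma 4.1 along a string and using the Cauchy–Schwarz inequality, we get

$$\|V_k^px^k-y\|^2\le\|x^k-y\|^2-\frac{\varepsilon}{2q}(a_k^p)^2+2a_k^pr(y).$$

By convexity, the same inequality holds with $T_k$ and $a_k$ in place of $V_k^p$ and $a_k^p$. For $y\in B$ we also have

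$$\|x^{k+1}-y\|^2-\|T_kx^k-y\|^2=\langle e^k,x^{k+1}+T_kx^k-2y\rangle\le4R\|e^k\|.$$

Since $\|e^k\|\le2R$,

$$\mu b_n^2\le2s\mu\sum_{k\in K_n}(a_k^2+\|e^k\|^2)\le\frac{\varepsilon}{2q}\sum_{k\in K_n}a_k^2+R\beta_n .$$

Summation over $k\in K_n$ now gives (4.2).

Let $w\in\{w^n,w^{n+1}\}$ and choose $i$ with $d(w,C_i)=r(w)=:t$. In some iteration $k\in K_n$, a relaxation of $U_i$ is applied to an intermediate point $v\in B$. Both $\|v-x^k\|$ and $\varepsilon\|U_iv-v\|$ are at most $a_k/\omega$. By (4.1), $\|v-w\|\le2b_n/\omega$.

If $\|v-w\|\ge t/2$, then $b_n\ge\omega t/4\ge\psi(t)$. Otherwise $d(v,C_i)\ge t/2$, and $b_n\ge\varepsilon\omega\varphi(t/2)\ge\psi(t)$. □

## 5. Convergence without bounded regularity

**Theorem 5.1.** *Let $z\in\bigcap_{i\in I}\operatorname{icr}C_i$, and let $\{x^k\}$ be generated by Procedure 2.2 with $\|x^0-z\|+\sum_k\|e^k\|\le R<\infty$. Suppose that all $U_i$ are $\varphi$-shrinking on $B(z,R)$, where $\varphi$ satisfies (D). Then $\{x^k\}$ converges in norm to a point of $C$.*

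*Proof.* Assume that $z=0$ and take $k_0=0$. By (2.1), all iterates lie in $B(0,R)$. Inequality (4.2) with $y=0$ shows that $\lim_n\|w^n\|$ exists and that $\sum_nb_n^2<\infty$. By (4.3), $r(w^n)\to0$. Put $\Lambda_n:=\sum_{l<n}b_l$.

*Step 1.* We show that

$$\liminf_n\Lambda_nr(w^n)=0. \tag{5.1}$$

This is clear if $\{\Lambda_n\}$ is bounded. Suppose that $\Lambda_n\to\infty$ and that $\Lambda_nr(w^n)\ge\eta>0$ for $n\ge n_0$. By (4.3),

$$\sum_{n\ge n_0}b_n^2\ge\sum_{n\ge n_0}(\Lambda_{n+1}-\Lambda_n)\psi\Big(\frac\eta{\Lambda_n}\Big)\ge\int_{\Lambda_{n_0}}^\infty\psi\Big(\frac\eta\Lambda\Big)d\Lambda=\eta\int_0^{\eta/\Lambda_{n_0}}\frac{\psi(t)}{t^2}dt=\infty,$$

which is a contradiction.

*Step 2.* By Lemma 2.1, there is $\kappa\in(0,1]$ with $r(-\kappa x)\le\kappa r(x)$ on $B(0,R)$. For $j<n$, sum (4.2) over the blocks $j,\dots,n-1$ with $y:=-\kappa w^n$. This gives

$$(1+\kappa)^2\|w^n\|^2\le\|w^j+\kappa w^n\|^2+2\kappa\Lambda_nr(w^n)+5R\sum_{l\ge j}\beta_l .$$

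Equivalently,

$$\kappa\|w^j-w^n\|^2\le(1+\kappa)(\|w^j\|^2-\|w^n\|^2)+2\kappa\Lambda_nr(w^n)+5R\sum_{l\ge j}\beta_l .$$

Choose $n_i\to\infty$ along which the limit in (5.1) is attained. Then $\sigma_j:=\limsup_i\|w^j-w^{n_i}\|$ tends to $0$ as $j\to\infty$. Since $\|w^j-w^l\|\le\sigma_j+\sigma_l$, the sequence $\{w^n\}$ converges. Its limit belongs to $C$ because $r(w^n)\to0$. By (4.1), $\{x^k\}$ has the same limit. □

The next theorem makes no geometric assumption on the sets.

**Theorem 5.2.** *Let $z\in C$ and let all $U_i$ be $\varphi$-shrinking on $B(z,R)$, where $\varphi$ is any modulus. Let $\{x^k\}\subseteq B(z,R)$ be generated by Procedure 2.2. Then for all integers $k,N$ with $1\le N\le k/s$,*

$$r(x^k)\le5R\exp\Big(-c\int_{R/\sqrt N}^R\frac{\varphi(t)}{t^2}dt\Big)+\Big(10R\sum_{l=k-sN}^{k-1}\|e^l\|\Big)^{1/2}, \tag{5.2}$$

*where $c:=\varepsilon^2\omega/(192sq)$.*

*Proof.* Take $k_0:=k-sN$, so that $w^N=x^k$, and put $\xi:=r(w^N)\le R$. We may assume that $\xi>0$ and $5R\sum_{n<N}\beta_n\le\xi^2/2$, since otherwise (5.2) holds. For $0\le j\le N$ define

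$$g_j:=\frac{\xi^2}2+\mu\sum_{n=j}^{N-1}b_n^2,\qquad\ell_j:=\xi+\sum_{n=j}^{N-1}b_n,\qquad t_j:=\frac{g_j}{2\ell_j}.$$

*Step 1.* Sum (4.2) over all $N$ blocks with $y=z$. Since $\xi\le\|w^N-z\|$, we obtain $g_0\le R^2$.

Next sum (4.2) over the blocks $j,\dots,N-1$ with $y=w^j$:

$$\|w^N-w^j\|^2+\mu\sum_{n=j}^{N-1}b_n^2\le2(\ell_j-\xi)r(w^j)+\frac{\xi^2}2 .$$

The function $r$ is $1$-Lipschitz, so $\|w^N-w^j\|^2\ge\xi^2-2\xi r(w^j)$. Hence $r(w^j)\ge t_j$. By (4.3),

$$b_{j-1}\ge\psi(t_j),\qquad1\le j\le N. \tag{5.3}$$

*Step 2.* By (5.3) and Lemma 8.1,

$$\log\frac{g_{j-1}}{g_j}\ge\frac\mu4\int_{t_{j-1}}^{t_j}\frac{\psi(t)}{t^2}dt,$$

where integrals are oriented. We have $t_N=\xi/4$ and $g_N=\xi^2/2$. Summing these inequalities gives

$$\frac\mu4\int_{t_j}^{\xi/4}\frac{\psi(t)}{t^2}dt\le\log\frac{2R^2}{\xi^2},\qquad0\le j\le N. \tag{5.4}$$

*Step 3.* Put $\tau:=R/\sqrt N$. Since $g_0\le R^2$, there is $j\in\{1,\dots,N\}$ with $b_{j-1}\le\tau/\sqrt\mu$. For this $j$, (5.3) yields

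$$\int_\tau^{t_j}\frac{\psi(t)}{t^2}dt\le\frac{\psi(t_j)}\tau\le\frac1{\sqrt\mu}.$$

Moreover, $\int_{\xi/4}^R\psi(t)t^{-2}dt\le\log(4R/\xi)$. Together with (5.4), these estimates give

$$\frac\mu4\int_\tau^R\frac{\psi(t)}{t^2}dt\le\frac{\sqrt\mu}4+\log\frac{2R^2}{\xi^2}+\frac\mu4\log\frac{4R}\xi\le3\log\frac{4R}\xi .$$

Finally,

$$\int_\tau^R\frac{\psi(t)}{t^2}dt=\frac{\varepsilon\omega}4\int_{\tau/2}^{R/2}\frac{\varphi(t)}{t^2}dt\ge\frac{\varepsilon\omega}4\Big(\int_\tau^R\frac{\varphi(t)}{t^2}dt-\log2\Big).$$

Since $\mu\varepsilon\omega/48=c$ and $4\cdot2^c<5$, inequality (5.2) follows. □

If there are no errors, all iterates lie in $B(P_Cx^0,R)$ for any $R\ge d(x^0,C)$, and we may take $N=\lfloor k/s\rfloor$. Since $\varphi(t)\le t$, the integral in (5.2) then differs from $J(k^{-1/2})$ by at most a constant depending on $R$ and $s$.

**Corollary 5.3.** *Let the $U_i$ be of type $\varphi$, where $\varphi$ satisfies (D). Let $F$ be Lipschitz continuous, and let $\{x^k\}$ be generated by (1.1) with $\lambda_k\ge0$ and with $T_k$ as in Procedure 2.2.*

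(i) *If $\sum_k\lambda_k<\infty$ and $\bigcap_i\operatorname{icr}C_i\ne\emptyset$, then $\{x^k\}$ converges in norm to a point of $C$.*

(ii) *If $\{x^k\}$ is bounded and $\lambda_k=O(k^{-a})$ with $a\in(0,1]$, then $r(x^k)=O\big(e^{-cJ(k^{-a/4})}\big)$.*

*Proof.* (i) Let $L$ be a Lipschitz constant of $F$ and let $z\in C$. Then

$$\|x^{k+1}-z\|\le(1+L\lambda_k)\|x^k-z\|+\lambda_k\|Fz\|.$$

Hence $\{x^k\}$ is bounded, the errors $e^k=-\lambda_kFT_kx^k$ are summable, and Theorem 5.1 applies.

(ii) For large $k$, take $N:=\lceil k^{a/2}\rceil$ in (5.2). The integral there equals $J(k^{-a/4})+O(1)$. The last term is $O(k^{-a/4})$, and $k^{-a/4}\le e^{-cJ(k^{-a/4})}$. □

Under the assumptions on $F$ and $\lambda_k$ made in [11], the boundedness in (ii) is given by [11, Theorem 6.2]. In (i) the limit need not solve the variational inequality associated with $F$.

## 6. Necessity of the integral condition

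All counterexamples use the same model. Let $E$ be a Hilbert space and let $Q$ be an injective self-adjoint operator on $E$ with $0\le Q\le\mathrm{Id}$. Put $\mathcal H:=E\times E\times\mathbb R$ and

$$\iota u:=\big((\mathrm{Id}-Q^2)^{1/2}u,\;Qu,\;0\big),\qquad M_1:=\iota(E),\qquad M_2:=E\times\{0\}\times\{0\}.$$

The map $\iota$ is a linear isometry and $P_{M_1}=\iota\iota^*$. Hence, for $u,\nu\in E$ and $\lambda\in\mathbb R$,

$$d(\iota u,M_2)=\|Qu\|,\qquad P_{M_1}\big(\iota u-(0,\nu,\lambda)\big)=\iota(u-Q\nu). \tag{6.1}$$

We iterate $P_{M_1}U$, where $\operatorname{Fix}U=M_2$. This is Procedure 2.2 with $\varepsilon=\omega=s=1$, $q=2$ and no errors.

**6.1. Cutters.** Call a finite or infinite sequence $\{u_j\}\subseteq E$ *admissible* if its norms decrease strictly and $u_j-u_{j+1}=Q\nu_j$, where

$$\varphi(\|Qu_j\|)^2\le\|\nu_j\|^2\le\langle\nu_j,Qu_j\rangle. \tag{6.2}$$

Given such a sequence, put $U(\iota u_j):=\iota u_j-(0,\nu_j,0)$ for each nonterminal $j$, and put $Ux:=P_{M_2}x$ at all other points. By (6.2), $U$ is a cutter with $\operatorname{Fix}U=M_2$ which is $\varphi$-shrinking on $\mathcal H$. By (6.1), $P_{M_1}U(\iota u_j)=\iota u_{j+1}$.

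**Lemma 6.1.** *Let $e,e'$ be orthonormal eigenvectors of $Q$ with eigenvalues in $[\theta/4,\theta]$, where $\theta\le1$. Let $\varrho>0$ and suppose that $\delta:=\varphi(\theta\varrho)/(\theta\varrho)\le1/400$. Then there is an admissible sequence $u_0=\varrho e,\dots,u_K=\varrho'e'$ with $K\ge\theta^{-2}$ and $\varrho'\ge(1-200\delta)\varrho$.*

*Proof.* Put $K:=\lfloor1/(2\theta^2\delta)\rfloor$, so that $K\ge1/(4\theta^2\delta)\ge\theta^{-2}$. Put $\zeta:=200\delta\le1/2$. Obtain $u_{j+1}$ by rotating $u_j$ through the angle $\pi/(2K)$ in the plane of $e$ and $e'$, and multiplying by $1-\zeta/K$. Then $\varrho\ge\|u_j\|\ge(1-\zeta)\varrho\ge\varrho/2$ for $0\le j\le K$.

The vector $p:=u_j-u_{j+1}$ satisfies

$$\|p\|\ge\|u_j\|\sin\frac\pi{2K}\ge\frac\varrho{2K},\qquad\|p\|^2\le\frac{\zeta^2+\pi^2/4}{K^2}\|u_j\|^2\le\frac{3\|u_j\|^2}{K^2},\qquad\langle p,u_j\rangle\ge\frac\zeta K\|u_j\|^2 .$$

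For $\nu_j:=Q^{-1}p$ it follows that

$$\|\nu_j\|\ge\frac{\varrho}{2K\theta}\ge\delta\theta\varrho=\varphi(\theta\varrho)\ge\varphi(\|Qu_j\|)$$

and

$$\|\nu_j\|^2\le\frac{48\|u_j\|^2}{\theta^2K^2}\le\frac{192\delta}K\|u_j\|^2\le\langle p,u_j\rangle=\langle\nu_j,Qu_j\rangle .$$

This is (6.2). □

We call such a sequence a *turn* from $e$ to $e'$. Let $\mathcal R_k(\varphi)$ denote the supremum of $d((P_{M_1}U)^kx,M_2)$ over all Euclidean spaces $\mathcal H$, all subspaces $M_1,M_2$, all $x\in B(0,1)$, and all cutters $U$ with $\operatorname{Fix}U=M_2$ which are $\varphi$-shrinking on $\mathcal H$.

**Theorem 6.2.** *Let $\varphi$ be a modulus.*

(i) *If (D) fails, there are closed subspaces $M_1,M_2$ of a separable Hilbert space $\mathcal H$, a point $x$, and a cutter $U$ with $\operatorname{Fix}U=M_2$ which is $\varphi$-shrinking on $\mathcal H$, such that $\{(P_{M_1}U)^kx\}$ does not converge in norm.*

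(ii) *If (D) fails, then $\inf_{k\ge1}\mathcal R_k(\varphi)>0$.*

(iii) *If $\varphi(t)\le t/400$ for all $t$, then for every $k\ge1$,*

$$\frac1{64}\,e^{-800J(k^{-1/2})}\le\mathcal R_k(\varphi)\le5\,e^{-J(k^{-1/2})/384}.$$

*Proof.* Let $E$ have an orthonormal basis $\{e_i\}_{i\ge1}$, taken finite in (ii) and (iii), and let $Qe_i:=4^{-i}e_i$. Starting from a unit vector, we concatenate turns between $e_i$ and $e_{i+1}$, with $\theta=4^{-i}$. Let $\varrho_i$ be the norm at the beginning of such a turn. Put $t_i:=4^{-i}\varrho_i$ and $\delta_i:=\varphi(t_i)/t_i$. Since $\varphi$ is nondecreasing,

$$\delta_i\le2\int_{t_i}^{2t_i}\frac{\varphi(t)}{t^2}dt. \tag{6.3}$$

Each turn multiplies the norm by a factor in $[1/2,1]$. Therefore $t_i\ge2t_{i+1}$, whether the indices are traversed upward or downward. The intervals in (6.3) thus have disjoint interiors.

If (D) fails, fix $n_0\ge1$ with $\int_0^{2\cdot4^{-n_0}}\varphi(t)t^{-2}dt\le1/800$. For turns with $i\ge n_0$, (6.3) gives $\sum_i\delta_i\le1/400$. Hence Lemma 6.1 applies at each turn, and the norm stays at least $1-200\sum_i\delta_i\ge1/2$.

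(i) Use the turns $e_{n_0}\to e_{n_0+1}\to\cdots$. The orbit contains infinitely many mutually orthogonal vectors of norm at least $1/2$, so it does not converge.

(ii) Choose $n\ge n_0$ with $16^n\ge k$, and use the turns $e_{n+1}\to e_n\to\dots\to e_{n_0}$. They take at least $k$ steps. Start the orbit $k$ steps before the end. By (6.1), its final distance from $M_2$ is at least $4^{-n_0}/2$.

(iii) The upper bound is Theorem 5.2 with $z=0$, $R=1$ and $N=k$. For the lower bound, proceed as in (ii), with $n_0=1$ and with the least $n\ge1$ such that $16^n\ge k$. Lemma 6.1 now applies at every scale. Since $t_n=4^{-n}\ge k^{-1/2}/4$, (6.3) gives

$$\sum_i\delta_i\le2J(k^{-1/2})+\frac{\log4}{200}.$$

The final norm is at least

$$\prod_i(1-200\delta_i)\ge e^{-400\sum_i\delta_i}\ge\frac1{16}e^{-800J(k^{-1/2})},$$

and the final distance from $M_2$ is a quarter of this norm. □

**6.2. Firmly nonexpansive operators.** The cutters constructed above are discontinuous. The next theorem shows that, for a regular modulus, the loss of norm convergence persists under firm nonexpansivity.

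**Theorem 6.3.** *Let $\varphi$ be a modulus such that $\varphi(t)/t$ is nondecreasing on $(0,1]$ and (D) fails. Then there are closed subspaces $M_1,M_2$ of a separable Hilbert space, a point $x$, and a firmly nonexpansive operator $U$ of type $\varphi$ with $\operatorname{Fix}U=M_2$, such that $\{(P_{M_1}U)^kx\}$ does not converge in norm.*

*Proof.* Take $E:=L^2(0,\infty)$ and let $Q$ be multiplication by $e^{-y}$. We construct two FNE maps. The first drives a divergent orbit. The second enforces the shrinking inequality everywhere and disturbs that orbit only by summable errors.

*Step 1: a majorant of $\varphi$.* Put $\delta(t):=\varphi(t)/t$ for $t\le1$ and $\delta(t):=\varphi(1)$ for $t>1$. Define

$$\eta(a):=288\int_0^\infty e^{-y}\delta(e^{y-a})\,dy,\qquad a\in\mathbb R.$$

This function is positive, nonincreasing and Lipschitz, and $\eta(a)\ge288\,\delta(e^{-a})$. Almost everywhere,

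$$\eta'(a)=288\,\delta(e^{-a})-\eta(a)\in[-\eta(a),0].$$

Integrating this identity and using $\int_0^\infty\delta(e^{-a})da=J(0)<\infty$, we get $\int_0^\infty\eta<\infty$. In particular, $\eta(a)\to0$ as $a\to\infty$.

Put $\chi(t):=\int_0^t\eta(-\log\tau)\,d\tau$. Then $\chi$ is convex and $C^1$, and $\chi'(0)=0$. For $\beta\in(0,1]$, the bound $\eta'\ge-\eta$ gives $\chi'(\beta t)\ge\beta\chi'(t)$. Consequently,

$$\tfrac12t\chi'(t)\le\chi(t)\le t\chi'(t),\qquad\beta^2\chi(t)\le\chi(\beta t)\le\beta\chi(t), \tag{6.4}$$

and $\chi(t)\ge144\,\varphi(t)$ for $t\le1$.

*Step 2: a divergent orbit.* Let $h(y):=\sqrt{8/3}\,\sin^2\pi y$ on $[0,1]$ and $h(y):=0$ elsewhere, so that $\|h\|=1$. Write $f_a:=f(\cdot-a)$ for translates, and put $g(a):=\langle h,h_a\rangle$. The superlevel sets of $h$ are concentric intervals, so $g$ is nonincreasing on $[0,\infty)$. Moreover, $1-g(a)\sim\frac12\|h'\|^2a^2$ as $a\to0$. Hence, for some $c_1>0$,

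$$1-g(a)\ge c_1\min\{1,a^2\},\qquad a\ge0.$$

For a constant $M$ to be fixed shortly, define

$$\varrho(a):=\frac12+M\int_a^\infty\eta,\qquad u(a):=\varrho(a)h_a,\qquad v(a):=\eta(a)e^{-2a}.$$

Choose $a_0\ge0$ with $\varrho(a_0)\le1$ and $M\eta(a_0)\le1$. Then $-v(a)u'(a)=QW(a)$, where

$$W(a):=\eta(a)e^{-a}\big(M\eta(a)\tilde h_a+\varrho(a)\hat h_a\big),\qquad\tilde h(y):=e^yh(y),\quad\hat h(y):=e^yh'(y).$$

The functions $\tilde h$ and $\hat h$ are Lipschitz and compactly supported. On $[a_0,\infty)$, the functions $M\eta$ and $\varrho$ are bounded by $1$ and are $1$-Lipschitz. Together with $|\eta'|\le\eta$, this gives a constant $c_2$, depending only on $h$, such that for $a_0\le a\le b$,

$$\|W(a)\|\le c_2\eta(a)e^{-a},\qquad\|W(a)-W(b)\|\le c_2\eta(a)e^{-a}\min\{1,b-a\}. \tag{6.5}$$

Fix $M:=4c_2^2/c_1$.

Let $\sigma$ solve $\dot\sigma=v(\sigma)$ with $\sigma(0)=a_0$. Then $\sigma(t)$ increases to infinity. Put

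$$u_k:=u(\sigma(k)),\qquad\nu_k:=\int_k^{k+1}W(\sigma(t))\,dt,$$

so that $u_k-u_{k+1}=Q\nu_k$.

Fix $k<l$ and write $a=\sigma(k+t)$ and $b=\sigma(l+t)$. Then

$$\|u(a)-u(b)\|^2=(\varrho(a)-\varrho(b))^2+2\varrho(a)\varrho(b)\big(1-g(b-a)\big).$$

We have $\frac d{dt}\varrho(a)=-M\eta(a)v(a)$, and both $v$ and $\eta v$ are decreasing. Therefore the nonnegative quantities $\varrho(a)-\varrho(b)$, $1-g(b-a)$ and $\varrho(b)$ are nonincreasing in $t$. Using $2\varrho(b)\ge1$ and (6.5), we obtain

$$\frac d{dt}\|u(a)-u(b)\|^2\le-M\eta(a)^2e^{-2a}\big(1-g(b-a)\big)\le-4\|W(a)-W(b)\|^2 .$$

Integration over $t\in[0,1]$ and Jensen's inequality give

$$4\|\nu_k-\nu_l\|^2\le\|u_k-u_l\|^2-\|u_{k+1}-u_{l+1}\|^2\le2\langle\nu_k-\nu_l,Qu_k-Qu_l\rangle .$$

Thus the map $Qu_k\mapsto2\nu_k$ is FNE. Extend it to an FNE operator $G_0:E\to E$. Since $Qu_k\to0$ and $\nu_k\to0$, we have $G_00=0$.

*Step 3: an operator which enforces the modulus.* Let $f(w):=\chi(\|w\|)$, a convex $C^1$ function on $E$. On $K:=E\times[0,\infty)$ define

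$$A(w,\lambda):=\big(\lambda\nabla f(w),\ \chi(\lambda)-f(w)\big).$$

For $\lambda_1,\lambda_2\ge0$, convexity yields

$$\langle\lambda_1\nabla f(w_1)-\lambda_2\nabla f(w_2),w_1-w_2\rangle\ge(\lambda_1-\lambda_2)(f(w_1)-f(w_2)).$$

Hence $A$ is monotone on $K$, and it is continuous. Therefore $G_1:=\mathrm{Id}-(\mathrm{Id}+A+N_K)^{-1}$ is FNE on $E\times\mathbb R$, and $G_10=0$.

Let $x=(w,\lambda)$ and $\bar x=(\bar w,\bar\lambda):=x-G_1x$. Then $\bar\lambda\ge0$ and

$$G_1x=\big(\bar\lambda\nabla f(\bar w),\ \chi(\bar\lambda)-\chi(\|\bar w\|)-n\big),\qquad n\ge0,\quad n\bar\lambda=0. \tag{6.6}$$

In particular, $\|\bar w\|\le\|w\|$, and the first component of $G_1x$ equals $\kappa(x)w$ for some $\kappa(x)\ge0$. We use (6.4) in three cases.

- If $\bar\lambda\le\|\bar w\|/2$, the second component of $G_1x$ is at most $-\chi(\|\bar w\|)/2$.
- If $\bar\lambda\ge2\|\bar w\|$ and $\bar\lambda>0$, the second component is at least $\chi(\bar\lambda)/2$.
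- Otherwise, the first component has norm $\bar\lambda\chi'(\|\bar w\|)\ge\chi(\|\bar w\|)/2$.

In every case $\|G_1x\|\ge\frac12\chi(\|\bar x\|/3)$. One of $\|G_1x\|$ and $\|\bar x\|$ is at least $\|x\|/2$, so

$$\|G_1x\|\ge\min\{\|x\|/2,\ \chi(\|x\|)/72\}. \tag{6.7}$$

If $\lambda=0$, the second component of $G_1x$ is $-\bar\lambda$, and (6.6) gives $\bar\lambda\le\chi(\|\bar w\|)$. Thus $\kappa(w,0)\|w\|\le\chi(\|w\|)\chi'(\|w\|)$. For $w\ne0$, (6.4) now gives

$$\kappa(w,0)\le\chi'(\|w\|)^2. \tag{6.8}$$

*Step 4: the operator $U$.* For $x=(w,\lambda)\in E\times\mathbb R$ and $w_0\in E$, put

$$Gx:=\tfrac12\big((G_0w,0)+G_1x\big),\qquad U(w_0,x):=(w_0,\;x-Gx).$$

Both $G$ and $U$ are FNE. We have $\langle(G_0w,0),G_1x\rangle=\kappa(x)\langle G_0w,w\rangle\ge0$, and hence $\|Gx\|\ge\|G_1x\|/2$. Choose $t_0\in(0,1]$ with $\delta(t_0)\le1/4$. By (6.7),

$$\|Gx\|\ge\min\{\|x\|/4,\ \chi(\|x\|)/144\}\ge\varphi(\min\{\|x\|,t_0\}).$$

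Since $G0=0$ and $d((w_0,x),M_2)=\|x\|$, we conclude that $\operatorname{Fix}U=M_2$ and that $U$ is of type $\varphi$.

Put $T:=P_{M_1}U$. By (6.1),

$$T\iota u_k=\iota\big(u_{k+1}-\tfrac12\kappa(Qu_k,0)\,Q^2u_k\big).$$

The function $u_k$ is supported in $[\sigma(k),\sigma(k)+1]$. Hence $\|Qu_k\|\le e^{-\sigma(k)}$ and $\|Q^2u_k\|\le e^{-2\sigma(k)}$. By (6.8),

$$\sum_{k\ge1}\|T\iota u_k-\iota u_{k+1}\|\le\sum_{k\ge1}(\eta v)(\sigma(k))\le\int_0^\infty\eta(\sigma(t))\dot\sigma(t)\,dt=\int_{a_0}^\infty\eta<\infty.$$

Choose $j\ge1$ such that the sum over $k\ge j$ on the left is at most $1/4$. Since $T$ is nonexpansive, $\|T^n\iota u_j-\iota u_{j+n}\|\le1/4$ for all $n$. For each $k$ and all large $l$, the functions $u_k$ and $u_l$ have disjoint supports, so $\|u_k-u_l\|\ge1/\sqrt2>1/2$. Therefore $\{T^n\iota u_j\}$ is not a Cauchy sequence. □

We can now state the full criterion.

**Theorem 6.4.** *For a modulus $\varphi$, the following conditions are equivalent.*

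(i) $\int_0^1\varphi(t)t^{-2}dt=\infty$.

(ii) *In every Hilbert space, Procedure 2.2 with summable errors converges in norm whenever the cutters $U_i$ are of type $\varphi$ and $\bigcap_i\operatorname{icr}C_i\ne\emptyset$.*

(iii) *For all closed subspaces $M_1,M_2$ of any Hilbert space, and every cutter $U$ of type $\varphi$ with $\operatorname{Fix}U=M_2$, all orbits of $P_{M_1}U$ converge in norm.*

(iv) *For all $\varepsilon,\omega,q,s,R$ there is a sequence $\gamma_k\to0$ with the following property. In every Hilbert space $\mathcal H$, Procedure 2.2 without errors satisfies $r(x^k)\le\gamma_k$ whenever the cutters are $\varphi$-shrinking on $\mathcal H$, $C\ne\emptyset$ and $d(x^0,C)\le R$.*

*If $\varphi(t)/t$ is nondecreasing on $(0,1]$, these conditions are also equivalent to (iii) restricted to firmly nonexpansive $U$.*

*Proof.* Theorems 5.1 and 5.2 give (i)⇒(ii) and (i)⇒(iv). Condition (iii) is a special case of (ii). Theorem 6.2 gives (iii)⇒(i) and (iv)⇒(i). The last assertion follows from Theorem 6.3. □

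## 7. Examples

**Example 7.1** (*Logarithmic moduli*). Fix $\delta\in(0,1/400]$ and $p\ge0$. Let $\varphi_p(t):=\delta t/\log^p(e/t)$ for $t\le1$ and $\varphi_p(t):=\delta$ for $t>1$. Then

$$J(k^{-1/2})=\delta\int_1^{1+\frac12\log k}y^{-p}\,dy .$$

Theorems 6.2 and 6.4 give the following behavior as $k\to\infty$, with constants depending on $\delta$ and $p$.

| Exponent | Worst-case residual $\mathcal R_k(\varphi_p)$ | Norm convergence when $\bigcap_i\operatorname{icr}C_i\ne\emptyset$ |
|---|---|---|
| $0\le p<1$ | $\exp(-\Theta((\log k)^{1-p}))$ | always |
| $p=1$ | $(\log k)^{-\Theta(1)}$ | always |
| $p>1$ | bounded away from $0$ | can fail, even for FNE operators |

The Hölder moduli $t^p$ with $p>1$ behave like the last row. Thus Hölder regularity of the individual operators, as used in [7], guarantees neither property without a further assumption.

**Example 7.2** (*Subgradient projections*). Let $f_i$ be convex and Lipschitz continuous on bounded sets, and let $C_i:=\{f_i\le0\}$, with $C\ne\emptyset$. Suppose that $f_i(x)_+\ge\varphi_1(d(x,C_i))$ for all $x$. By Example 3.3 and Theorem 5.2, Procedure 2.2 with subgradient projections and without errors has residual $O((\log k)^{-c'})$ for some $c'>0$. If $\bigcap_i\operatorname{icr}C_i\ne\emptyset$, the iterates converge in norm by Theorem 5.1. No joint error bound for the system $f_i\le0$, $i\in I$, is needed.

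**Example 7.3** (*Incremental proximal methods*). Let $f_i$ be proper, convex and lower semi-continuous, and let $C_i:=\operatorname{argmin}f_i$. Suppose that $\bigcap_i\operatorname{icr}C_i\ne\emptyset$ and that

$$f_i(x)-\min f_i\ge d(x,C_i)\,\varphi_1(d(x,C_i))\quad\text{for all }x.$$

This allows growth that is weaker than quadratic by a logarithmic factor. By Example 3.4 and Theorem 5.1, Procedure 2.2 with $U_i=\operatorname{prox}_{f_i}$ and summable errors converges in norm to a common minimizer. The functions need not be even. We do not claim that the growth condition is sharp for proximal mappings, since the operator in Theorem 6.3 is not shown to be one.

## 8. Appendix

**Lemma 8.1.** *Let $\psi$ be a modulus, $\mu\in(0,1]$ and $g,\ell>0$. Put $t:=g/(2\ell)$ and let $b\ge\psi(t)$. Define $g':=g+\mu b^2$ and $t':=g'/(2(\ell+b))$. Then*

$$\log\frac{g'}g\ge\frac\mu4\int_{t'}^t\frac{\psi(\tau)}{\tau^2}\,d\tau .$$

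*Proof.* The claim is trivial if $t'\ge t$, so let $t'<t$. Put $a:=\psi(t)$ and $\zeta:=ab/(t\ell)$. By Bernoulli's inequality,

$$\frac{g'}g\ge1+\frac{\mu ab}{2t\ell}=1+\frac\mu2\zeta\ge(1+\zeta)^{\mu/2}.$$

Since $g'\ge g$, we have $1/t'-1/t\le b/(t\ell)$. For $\tau\le t$ we have $\psi(\tau)\le\min\{a,\tau\}\le2a\tau/(a+\tau)$. Hence

$$\int_{t'}^t\frac{\psi(\tau)}{\tau^2}d\tau\le2\log\frac{1+a/t'}{1+a/t}\le2\log(1+\zeta).$$

The two estimates together prove the lemma. □
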